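# Privacy Forces Synchrony in Federated Learning on Vertically Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous algorithms for vertically partitioned data aim at two things: fast parties should not wait for slow ones, and secure summation should hide what each party contributes. We prove that, without computational assumptions, these aims conflict. Call a protocol *aggregate-private* if the view of a coalition depends on the other parties only through their pooled Gram matrix. Synchronous training with secure summation has this property. Consider ridge regression with $m$ minibatches and per-batch condition number $\kappa$, where no single party accounts for nearly all of $\kappa$. We show that the optimal time of an aggregate-private protocol is $\Theta(\tau_{\max}m\sqrt\kappa\log(1/\epsilon))$, where $\tau_{\max}$ is the response time of the slowest party. This holds however weak that party's features are, and a synchronous algorithm attains it. Without privacy, one can be faster by a factor of order $\sqrt\kappa$. For $m=1$, synchronous training remains optimal, up to a constant factor in its number of rounds, on every time-varying schedule. The lower bound allows arbitrary messages and local computation, a trusted coordinator, constant privacy error and nearly quadratic communication. It needs only polynomially many samples.

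## 1 Introduction

In vertical federated learning, several organizations hold different features of the same individuals and train one model without pooling their records. Their machines and networks differ, so a synchronous algorithm runs at the pace of the slowest. This is especially wasteful when the slowest organization holds only weak features.

Gu et al. (2020) proposed to remove the waiting while keeping the data private. In their asynchronous SGD, SVRG and SAGA algorithms, each worker updates its own block at its own speed. It obtains predictions through a masked summation designed to reveal the total and hide the summands. They measured speedups between 1.8 and 3.7 in the presence of a straggler. Related asynchronous methods include those of Chen et al. (2020) and Zhang et al. (2021).

It is known that a sequence of secure sums can reveal more than each sum does. The closest work is that of So et al. (2023). They show that changing the set of participants exposes individual models, and that users must participate in fixed groups to resist linear reconstruction from exact sums of static models. Buffering (Nguyen et al., 2022) makes each aggregation secure but does not control what the whole run reveals. Privacy is also known to have a cost in other settings, such as secure approximation (Feigenbaum et al., 2006) and optimization with differentially private oracles (Menart and Nikolov, 2025).

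These results leave room for a better protocol. It might add noise, use secret sharing, predict the straggler's answers, or keep its state with a trusted coordinator. Lower bounds for distributed optimization (Arjevani and Shamir, 2015) and for matrix-vector algorithms (Dereziński et al., 2026) do not exclude this. Indeed, without privacy a weak component needs few evaluations, as gradient sliding shows (Lan and Ouyang, 2022).

We show that no such protocol exists. Our contributions are the following.

1. We prove that a private and accurate protocol can be forced to wait, in order, for *any prescribed sequence* of $\Omega(\sqrt\kappa\log(1/\epsilon))$ workers, on most minibatches (Theorem 3). This holds for general communication protocols, with no span or oracle assumption.
2. We match this bound with a synchronous algorithm (Theorem 1), and so determine the optimal time of private training (Corollary 4). A standard non-private method is faster by a factor of order $\sqrt\kappa$ (Theorem 2), so the waiting is caused by privacy alone.

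**Notations.**

- $q$: the number of workers.
- $m,\ p,\ N=mp$: the number of batches, the batch size and the number of samples.
- $X_{\ell,i}$: the features of worker $\ell$ on batch $i$.
- $X_{(i)},\ y_{(i)}$: all features and labels of batch $i$.
- $\|\cdot\|$: the Euclidean or operator norm.
- $\Pi_D$: the orthogonal projection onto a subspace $D$.

## 2 Private Federated Learning for Vertically Partitioned Data

This section sets out the learning problem, the protocols and the privacy requirement, followed by two algorithms.

### 2.1 Problem Statement

Worker $\ell$ holds a matrix $X_\ell$ with $N$ rows, and $X=[X_1,\dots,X_q]$. We take each $X_\ell$ to have $N$ columns, since a worker can rotate its features or pad them with zeros. After rescaling, ridge regression is

$$\min_w\ f(w)=\tfrac12\|Xw-y\|^2+\tfrac12\|w\|^2,\qquad \|y\|\le1 .$$

The labels are public. Put $K_\ell=X_\ell X_\ell^T$ and $K=\sum_\ell K_\ell$. Then

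$$w_\ell^*=X_\ell^T\alpha^*,\qquad \alpha^*=(I+K)^{-1}y,\qquad f(w)-f(w^*)\ge\tfrac12\|w-w^*\|^2. \tag{1}$$

The *error* of $w$ is $f(w)-f(w^*)$.

**Assumption 1 (Feature strength).** There are public numbers $\kappa_\ell>0$ with $\|X_{\ell,i}\|^2\le\kappa_\ell$ for all $\ell,i$.

All inputs below satisfy this assumption. We write $\kappa=\sum_\ell\kappa_\ell$ and $\kappa_*=\min\{1,\kappa_1,\dots,\kappa_q\}$, and assume $\kappa\ge1$.

> **Goal:** Find the least time in which workers of unequal speeds can reach expected error $\epsilon$ while revealing nothing beyond their pooled Gram matrix.

### 2.2 System Structure

#### 2.2.1 Jobs and Communication

A trusted coordinator has private randomness and unlimited computing power. It issues *jobs*, each consisting of a worker $\ell$, a batch $i$ and a message of any length. The reply is a nonempty bit string, which may be any measurable function of the job and $X_{\ell,i}$.

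A job issued to worker $\ell$ at time $t$ is answered at time $\psi_\ell(t)>t$. The functions $\psi_\ell$ are nondecreasing and known in advance, and we call them the *schedule*. Each worker handles one job at a time, and different workers run in parallel. The coordinator's decisions depend on its randomness and the replies received so far. When it stops, it sends each worker a final message. Worker $\ell$ computes $w_\ell$ from that message and all of $X_\ell$.

The *communication* is the largest possible total length of the replies to all issued jobs.

For $m=1$ this model covers every interactive protocol. The coordinator can relay messages, supply correlated randomness, evaluate any ideal functionality, and resend a worker's random tape and past messages at no cost. For $m>1$ a job reads one batch, and any state that a worker carries between batches is counted as communication.

#### 2.2.2 Aggregate Privacy

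The *view* of a coalition is the list of jobs addressed to its members, in order of issue, together with their final messages.

**Definition 1 (Aggregate privacy).** A protocol is *$\delta$-private against a coalition $\mathcal A$* if the following holds. On any two inputs with the same $y$, the same $(X_\ell)_{\ell\in\mathcal A}$ and the same $K$, the views of $\mathcal A$ are within total variation distance $\delta$.

This is a weak requirement. It lets the coalition learn the entire pooled Gram matrix and hides only how that matrix is divided among the others. By (1), standard statistical security implies it: if the view can be simulated to within $\delta/2$ from the coalition's inputs and optimal weights, then the protocol is $\delta$-private.

### 2.3 Algorithms

#### 2.3.1 A Synchronous Private Algorithm

Run the accelerated SVRG method Katyusha (Allen-Zhu, 2018) from $0$, with components $\frac m2\|X_{(i)}w-y_{(i)}\|^2$ and regularizer $\frac12\|w\|^2$. Its proximal steps are scalar multiplications. Listing its $T$ component gradient evaluations in order therefore gives

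$$w^t=\sum_{t'<t}b_{tt'}X_{(i_{t'})}^Te^{t'},\qquad e^t=X_{(i_t)}w^t-y_{(i_t)}, \tag{2}$$

with output $w^{T+1}$. The random indices $i_t$ and the coefficients $b_{tt'}$ do not depend on the data. Algorithm 1 runs (2) with two grid sizes $\xi\le\eta\le 1$.

**Algorithm 1.** For $t=1,\dots,T$:

1. Send each worker $\widetilde w_\ell^t=\sum_{t'<t}b_{tt'}v_\ell^{t'}$. It returns $X_{\ell,i_t}\widetilde w_\ell^t$, rounded to multiples of $\xi$.
2. Add the replies and subtract $y_{(i_t)}$. Replace each coordinate $x$ by $\eta\lfloor x/\eta+\upsilon\rfloor$, with a fresh uniform $\upsilon\in[0,1)$. Call the result $\widetilde e^{\,t}$.
3. Send each worker $\widetilde e^{\,t}$. It returns $v_\ell^t$, which is $X_{\ell,i_t}^T\widetilde e^{\,t}$ rounded to multiples of $\xi$.

Worker $\ell$ receives and outputs $\widetilde w_\ell^{T+1}$.

#### 2.3.2 A Non-Private Algorithm

If worker $s$ has weak features, a classical matrix splitting avoids most of the waiting for it. Starting from $\alpha=0$, repeat

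$$\alpha\leftarrow(2I+K-K_s)^{-1}\big(y+(I-K_s)\alpha\big), \tag{3}$$

and output $w_\ell=X_\ell^T\alpha$. The linear system in (3) is solved by the other workers alone.

## 3 Theoretical Analyses

We give the upper bounds, then the lower bound, and then the resulting time complexity. The theorems are proved in the Appendix.

### 3.1 Convergence Analyses

**Theorem 1.** Let $\epsilon,\delta\in(0,1/4]$. There are $T=O(m\sqrt\kappa\log(1/\epsilon))$, $\xi$ and $\eta$ for which Algorithm 1 has expected error at most $\epsilon$ and is $\delta$-private against every coalition. It uses $2T$ synchronous rounds and $N\cdot\mathrm{poly}(q,T,\log(N/\delta))$ bits.

**Theorem 2.** Let $\epsilon\in(0,1/4]$ and $\kappa_s\le1/m$. Iteration (3) reaches error $\epsilon$ with $O(m\log(m\kappa/\epsilon))$ jobs for worker $s$. It uses $\mathrm{poly}(m,\kappa,\log(1/\epsilon))$ jobs for each other worker and $N\cdot\mathrm{poly}(q,m,\kappa,\log(N/\epsilon))$ bits.

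### 3.2 Security Analysis

#### 3.2.1 Difficulties

One might expect that a message whose law depends only on a sum must involve every summand. This is false. Suppose worker $\ell$ holds $o_\ell\in[-b_\ell,b_\ell]$, with $\sum_\ell b_\ell=1$. Choose one worker with probability $b_\ell$, and let it return a bit of mean $\frac12+o_\ell/(2b_\ell)$. The resulting bit has mean $\frac12+\frac12\sum_\ell o_\ell$, yet a weak worker is rarely asked. A lower bound must therefore use the dimension of the data.

Our hard input is a chain of random rotations, which a protocol must follow link by link. Certain rotations have the form

$$O=\cos\theta\,P+\sin\theta\,PS,$$

where $S^T=-S$, $S^2=-I$ and $\theta$ is tiny. The straggler holds only the small second term. Ignoring that term sends a vector $z$ to $Pz$, which is an excellent approximation of $Oz$. But $Pz$ has correlation $-\sin\theta$ with $OSz$, and the pooled data are independent of $S$. The holders of the next link can thus detect the shortcut.

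The proof shows that no encoding avoids this. Short replies can describe a rotation only on a low-dimensional subspace, and that subspace is determined by its holders' view.

#### 3.2.2 Main Result

**Definition 2 (Relay).** Fix workers $s_1,\dots,s_k$, not necessarily distinct, and a batch. Put $t_0=0$. The *$j$-th relay job* is the first job on this batch issued to $s_j$ at or after $t_{j-1}$. Let $t_j$ be the time of its reply. Put $t_j=\infty$ if there is no such job or the protocol stops before the reply. The batch *completes the relay* if $t_k<\infty$.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Partition the workers into two *sides*, each with $\sum_\ell\kappa_\ell\ge\Lambda\ge1$. Fix any workers $s_1,\dots,s_k$ and $\zeta\in(0,1)$. Put

$$G=\frac{qmk\Lambda}{\zeta\kappa_*},$$

and suppose $p\ge G^6/c$. Consider a protocol, on any schedule, that has communication at most $cp^2/G^8$ and is $\delta$-private against the side opposite to each $s_j$. Then there is an input on which, with probability at least $1-2\delta-\zeta$,

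$$f(w)-f(w^*)\ \ge\ \frac{\varphi}{6\Lambda}\exp\Big(-\frac{30k}{\sqrt\Lambda}\Big),$$

where $\varphi$ is the fraction of batches that do not complete the relay.

**Remark 1.** The strengths of the workers $s_j$ do not enter the error bound. They affect only the conditions on batch size and communication, and only polynomially. Some limit on communication is necessary, since otherwise the workers could upload their data to the trusted coordinator.

### 3.3 Complexity Analysis

Let $R_0=0$ and $R_j=\max_\ell\psi_\ell(R_{j-1})$. Thus $R_j$ is the time taken by $j$ synchronous rounds.

**Corollary 4.** Suppose $\kappa\ge20$, $\max_\ell\kappa_\ell\le0.9\kappa$, $0<\delta\le1/8$ and $\epsilon\le c'\kappa^{-2}$, for a small absolute constant $c'$. Let $p$ exceed a sufficiently large polynomial in $q,m,\kappa,1/\kappa_*,\log(1/\epsilon)$ and $\log(1/\delta)$. Consider protocols that have expected error at most $\epsilon$, are $\delta$-private against every coalition, and communicate at most $N^{1.9}$ bits. Their optimal worst-case running time $t^*$ satisfies the following.

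1. If $\psi_\ell(t)=t+\tau_\ell$ and $\tau_{\max}=\max_\ell\tau_\ell$, then
$$t^*=\Theta\big(\tau_{\max}\,m\sqrt\kappa\,\log(1/\epsilon)\big).$$
2. If $m=1$, then on every schedule $R_k\le t^*\le R_{k'}$, where both $k$ and $k'$ are $\Theta(\sqrt\kappa\log(1/\epsilon))$.

*Proof.* Theorem 1 gives the upper bounds.

For the lower bounds, assign the workers one at a time to the lighter side. The two totals then differ by at most $0.9\kappa$, so we may take $\Lambda=\kappa/20$. Put $\zeta=1/4$ and $k=\lceil\sqrt\Lambda\ln(1/\epsilon)/60\rceil$. If $\varphi\ge1/2$ in every execution, Theorem 3 gives an expected error of at least $e^{-30}\sqrt\epsilon/(24\Lambda)>\epsilon$.

For part 1, let every $s_j$ be the slowest worker. Before time $\tau_{\max}mk/2$ it answers fewer than $mk/2$ jobs, so a protocol that stops earlier has $\varphi>1/2$.

For part 2, let $s_j$ attain the maximum defining $R_j$. Monotonicity and induction give $t_j\ge\psi_{s_j}(t_{j-1})\ge R_j$. A protocol that stops before $R_k$ therefore has $\varphi=1$. ∎

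**Remark 2.** Suppose one worker is sufficiently slow, has $\kappa_s\le1/m$, and $\epsilon\le1/(m\kappa)$. Theorem 2 then takes time $O(\tau_{\max}m\log(1/\epsilon))$, so privacy costs a factor $\Omega(\sqrt\kappa)$.

**Remark 3.** Part 1 uses privacy only against the side that excludes the slowest worker. If two workers each have $\kappa_\ell\ge\kappa/20$, that side can be a single worker. No collusion is then needed. This covers, for example, two large organizations and one small, slow one.

## 4 Conclusion

Under aggregate privacy, synchronous training is optimal up to constant factors in the regimes of Corollary 4. There, any larger worst-case gain from asynchrony requires revealing how the pooled data are divided, using nearly quadratic communication, or relying on computational assumptions.

The result does not exclude constant-factor gains such as those measured by Gu et al. It does not address record-level differential privacy, or the weaker requirement that features cannot be reconstructed. The optimal time remains open for small batches and for federations in which one worker holds nearly all the feature strength.

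## Appendix

### Appendix A: Proof of Theorem 1

We use Theorem 2.1 of Allen-Zhu (2018). For $m$ convex $L$-smooth components and a $\mu$-strongly convex regularizer, Katyusha reduces the expected error from $\Delta$ to $\epsilon$ in $O((m+\sqrt{mL/\mu})\log(\Delta/\epsilon))$ iterations. Each iteration uses $O(1)$ component gradients on average. Here $L=m\kappa$, $\mu=1$ and $\Delta\le1/2$. Hence (2) has expected error at most $\epsilon/4$ for some $T=O(m\sqrt\kappa\log(1/\epsilon))$.

The parameters of the method are polynomially bounded in $m\kappa$, so $|b_{tt'}|\le(2m\kappa)^{O(T)}$. Induction on $t$ gives a number $\Gamma=(2qm\kappa)^{O(T^2)}$ with three properties.

- All vectors in (2) have norm at most $\Gamma$.
- With the same indices, the vectors of Algorithm 1 are within $\Gamma\sqrt N\eta$ of their exact counterparts.
- The vector rounded in step 2 is within $\ell_1$-distance $\Gamma N\xi$ of
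$$\sum_{t'<t}b_{tt'}X_{(i_t)}X_{(i_{t'})}^T\widetilde e^{\,t'}-y_{(i_t)}. \tag{4}$$

Since $f$ is a convex quadratic with Hessian at most $(1+m\kappa)I$, the expected error is at most $\epsilon/2+(1+m\kappa)\Gamma^2N\eta^2$. Choose $\eta$ to make this equal to $\epsilon$.

A coalition's view is a function of its own features and the sequence $(i_t,\widetilde e^{\,t})_t$. Define an ideal sequence by rounding (4) in step 2. Its law depends only on $K$ and $y$. When two numbers $x,x'$ are rounded with the same $\upsilon$, the results differ with probability at most $|x-x'|/\eta$. The real and ideal sequences are therefore within total variation distance $T\Gamma N\xi/\eta$. Choosing $\xi$ to make this $\delta/2$ proves privacy.

The replies contain at most $2qTN$ numbers, each of $O(\log(\Gamma N/(\epsilon\delta)))$ bits. ∎

### Appendix B: Proof of Theorem 2

We have $0\preceq K_s\preceq m\kappa_sI\preceq I$. So (3) fixes $\alpha^*$ and contracts distances by a factor $1/2$. Also $\|\alpha^*\|\le1$ and

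$$f(X^T\alpha)-f(w^*)\le(m\kappa)^2\|\alpha-\alpha^*\|^2 .$$

Put $\eta=\sqrt\epsilon/(m\kappa)$. It suffices to perform $\lceil\log_2(2/\eta)\rceil$ steps, each to accuracy $\eta/4$.

A step needs one product with $K_s$, which takes $2m$ jobs. Its linear system is solved by gradient descent with step size $1/(2+m\kappa)$, which contracts by a factor $1-2/(2+m\kappa)$. This takes $O(m\kappa\log(m\kappa/\epsilon))$ products with $K-K_s$. Both iterations are contractions, so $O(\log(qNm\kappa/\epsilon))$ bits per number suffice. ∎

### Appendix C: Proof of Theorem 3

The chain below is Nesterov's (2004) worst-case quadratic, with alternate links given to two sides as in Arjevani and Shamir (2015). The counting of transcripts and the link-by-link induction follow the pattern of pointer chasing (Nisan and Wigderson, 1993). Concentration of measure was used for quadratic communication bounds in linear algebra by Dagan et al. (2019). The new ingredients are the splitting (7) and the privacy test of Lemma 4.

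#### C.1 Parameters

Let $n$ be the largest even integer with $(6k+4)n\le p$. Define $a$, an acute angle $\theta$, and $\gamma,\beta,r$ by

$$a=\frac\Lambda4,\quad \sin\theta=\frac{\kappa_*}{2\Lambda},\quad \gamma=\frac{\sin\theta}{24k},\quad \beta=\gamma\sqrt{\frac{\zeta}{16mk}},\quad r=\Big\lfloor\frac{\beta^2n}{32}\Big\rfloor .$$

Let $c_1$ be a sufficiently small absolute constant, and then let $c_2$ be a sufficiently large one. Put $C=\lfloor c_1\beta^4n^2\rfloor$.

We have $1/\beta\le192\,G^{3/2}$ and $n\ge p/(20G)$. For small enough $c$, the hypotheses therefore imply that the communication is at most $C$, and that

$$n\ge c_2\beta^{-3},\qquad r\ge\max\{q,\ \beta^2n/64\},\qquad 2^{-C}\le\beta^2. \tag{5}$$

We use two *priors* on orthogonal $n\times n$ matrices. One is Haar measure on $SO(n)$. The other is the law of

$$S=\begin{pmatrix}0&-Z^T\\ Z&0\end{pmatrix},\qquad Z\text{ Haar on }SO(n/2).$$

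Note that $S^T=-S$ and $S^2=-I$.

Call a matrix $M$ with $n$ columns a *probe* if $\|M\|\le1$ and $\operatorname{rank}M\le r$. Under either prior, $\mathbb E(z^TUx)^2\le2/n$ for unit vectors $x,z$. For the second prior, this follows from $z^TSx=z_2^TZx_1-x_2^TZz_1$, the triangle inequality in $L^2$ and Cauchy–Schwarz. Hence every probe $M$ and every $\|x\|\le1$ satisfy

$$\mathbb E\|MUx\|^2\le2r/n\le\beta^2/16 .$$

For Haar measure on $SO(d)$, a function that is $L$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $\exp(-(d-2)t^2/(24L^2))$ (Meckes, 2019, Theorem 5.17). So under either prior, every 1-Lipschitz $F$ satisfies

$$\Pr[F>\mathbb EF+t]\le e^{-c_0nt^2}, \tag{6}$$

where $c_0>0$ is absolute.

#### C.2 Known Subspaces

The first lemma says that $O(C)$ bits can describe a random rotation only on a small subspace.

**Lemma 1.** For either prior, one can assign to each measurable set $\mathcal C$ of matrices a subspace $D(\mathcal C)$ of dimension at most $r$ with the following property. If $\mathcal C$ has prior probability at least $8^{-C}$, then

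$$\mathbb E\big[\|MUx\|^2\ \big|\ U\in\mathcal C\big]\le\beta^2$$

for every probe $M$ and every $x\perp D(\mathcal C)$ with $\|x\|\le1$. If $\mathcal C$ is the whole space, then $D(\mathcal C)=\{0\}$.

*Proof.* For a null set take $D=\{0\}$. Otherwise, greedily choose orthonormal vectors $x_1,x_2,\dots$ and probes $M_1,M_2,\dots$ with

$$\mathbb E[\|M_iUx_i\|^2\mid\mathcal C]>\beta^2.$$

Stop when no choice is possible, or after $r$ steps. Let $D(\mathcal C)$ be the span of the chosen vectors. The inequality is strict, so the choices can be made measurably from a fixed countable dense list. For the whole space no choice is possible.

It remains to show that $r$ steps cannot occur when $\Pr[\mathcal C]\ge8^{-C}$. Suppose they do, and put $F(U)=(\sum_{i\le r}\|M_iUx_i\|^2)^{1/2}$. Then $F\le\sqrt r$, and its prior mean is at most $\beta\sqrt r/4$. It is 1-Lipschitz because the $x_i$ are orthonormal. By (6),

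$$\beta^2r<\mathbb E[F^2\mid\mathcal C]\le\frac{\beta^2r}4+r\,8^Ce^{-c_0n\beta^2r/16}.$$

By (5) and the choice of $c_1$ and $c_2$,

$$8^Ce^{-c_0n\beta^2r/16}\le e^{-c_0\beta^4n^2/2048}\le\beta^2/2.$$

This is a contradiction. ∎

#### C.3 The Hard Input

Each $K_\ell$ is block diagonal over the batches, and $X_\ell=K_\ell^{1/2}$. The batches are independent copies of the following construction.

Divide $(6k+4)n$ coordinates of the batch into *levels* $0,\dots,H$, each of dimension $n$, where $H=6k+3$. Any remaining coordinates have zero features and labels. Fix a unit vector $u_0$. The labels are $u_0/\sqrt m$ on level $0$ and zero elsewhere.

Number the sides $0$ and $1$. For $0\le h<H$, *link* $h$ joins levels $h$ and $h+1$ and belongs to side $h\bmod2$. For $1\le j\le k$, let $h_j\in\{3j-2,\,3j-1\}$ be the link that belongs to the side of $s_j$. Call these links *split* and all others *plain*. No two split links are adjacent, and links $0$, $3k$ and $3k+1$ are plain.

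Draw the following *basic matrices* independently.

- For each plain link, draw $O_h$ from Haar measure on $SO(n)$.
- For each split link, draw $P_h$ from Haar measure on $SO(n)$ and $S_h$ from the second prior.

For a split link put $O_h=P_h(\cos\theta\,I+\sin\theta\,S_h)$. The second factor is $e^{\theta S_h}\in SO(n)$. Hence $O_h$ is Haar distributed and independent of $S_h$.

For an orthogonal $U$, let $E_h(U)$ equal

$$\frac12\begin{pmatrix}I&-U^T\\-U&I\end{pmatrix}$$

on levels $h,h+1$, and zero elsewhere. This is an orthogonal projection. Put $\sigma=a(\cos\theta+\sin\theta-1)$, so that $0\le\sigma\le a\sin\theta\le1/8$. The pooled Gram matrix of side $b$ is

$$\sigma I+2a\sum_{h\equiv b\ (\mathrm{mod}\ 2)}E_h(O_h).$$

On the two levels of a split link, we have the identity

$$\sigma I+2aE_h(O_h)=2a\cos\theta\,E_h(P_h)+2a\sin\theta\,E_h(P_hS_h). \tag{7}$$

Let $\lambda_\ell$ be $\kappa_\ell$ divided by the total strength of the side of $\ell$. For each $j$, give the last term of (7) at $h=h_j$ entirely to worker $s_j$. Divide everything else within its side in the proportions $\lambda_\ell$.

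Assumption 1 holds because $\|K_\ell\|\le3a\lambda_\ell+2a\sin\theta\le\frac34\kappa_\ell+\frac14\kappa_*$. Two facts will be used repeatedly:

- A worker's features involve only the basic matrices of its own side.
- Only the features of $s_j$ involve $S_{h_j}$.

Define $u_{h+1}=O_hu_h$, and let $\mathcal B$ be the side that owns link $3k+1$.

**Lemma 2.** For $\ell\in\mathcal B$, the block of $w_\ell^*$ on level $3k+1$ equals $\rho\sqrt{\lambda_\ell/m}\;u_{3k+1}$, where $\rho^2\ge e^{-30k/\sqrt\Lambda}/(2\Lambda)$.

*Proof.* Substitute $\alpha_h=x_hu_h/\sqrt m$, with scalars $x_h$, into $(I+K)\alpha=y$. Put $\phi_h=a(x_h-x_{h+1})$ for $0\le h<H$, and put $\phi_{-1}=1$ and $\phi_H=0$. The system becomes

$$(1+2\sigma)x_h=\phi_{h-1}-\phi_h .$$

Subtracting consecutive equations gives $\phi_{h-1}+\phi_{h+1}=2\cosh(\nu)\,\phi_h$, where $2\cosh\nu=2+(1+2\sigma)/a$. Therefore

$$\phi_h=\frac{\sinh(\nu(H-h))}{\sinh(\nu(H+1))},$$

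and every $x_h$ is positive. Since $\nu^2\le2\cosh\nu-2\le9/\Lambda$,

$$\phi_{3k+1}=\frac1{2\cosh((3k+2)\nu)}\ge\tfrac12e^{-15k/\sqrt\Lambda}.$$

Let $h=3k+1$. On levels $h$ and $h+1$,

$$X_\ell=\sqrt{\lambda_\ell}\,\Big(\sqrt\sigma\,I+\big(\sqrt{2a+\sigma}-\sqrt\sigma\big)E_h(O_h)\Big).$$

By (1), the stated form holds with

$$\rho=\sqrt\sigma\,x_h+\big(\sqrt{2a+\sigma}-\sqrt\sigma\big)\frac{x_h-x_{h+1}}2\ \ge\ \frac{\phi_h}{\sqrt{2a}} .$$

Squaring and using $a=\Lambda/4$ gives the bound. ∎

#### C.4 What the Replies Reveal

Fix a batch and its relay times $t_j$. Let $\mathcal H_j$ be the list of all jobs issued strictly before $t_j$, together with their replies, including replies that have not yet arrived. Let $\mathcal H_j^-$ be the same list with the reply to the $j$-th relay job deleted, if that job exists. The deleted reply influences no job in the list. Note that $\mathcal H_0$ is empty and that $\mathcal H_j^-$ contains $\mathcal H_{j-1}$.

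Let $\mathcal H$ be one of these lists, and let $U$ be a basic matrix. The *cell* $\mathcal C(U,\mathcal H)$ is the set of values of $U$ that produce the listed replies to the listed jobs, with all other basic matrices held fixed. Cells have two properties.

**Locality.** The cell is determined by the other basic matrices of $U$'s side and by the listed jobs and replies, on this batch, of the workers whose features involve $U$.

**Conditional law.** Fix the coordinator's randomness and all basic matrices except $U$. By induction over the order of issue, a value of $U$ produces the list $\mathcal H$ exactly when it lies in $\mathcal C(U,\mathcal H)$. So, given $\mathcal H$ as well, $U$ has its prior law conditioned on the cell. There are at most $4^C$ sequences of nonempty bit strings of total length at most $C$, and hence at most $4^C$ cells. The realized cell thus has prior probability below $8^{-C}$ with probability at most $2^{-C}$.

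Say that an object is *determined without $U$ at $\mathcal H$* if it is a function of $\mathcal H$, the coordinator's randomness and the other basic matrices. Suppose a probe $M$ and a vector $x\perp D(\mathcal C(U,\mathcal H))$ with $\|x\|\le1$ are determined in this way. Lemma 1, Markov's inequality and (5) give

$$\Pr[\|MUx\|>\gamma]\le2^{-C}+\frac{\beta^2}{\gamma^2}\le\frac{\zeta}{8mk}. \tag{8}$$

For $0\le h\le3k$, let $j(h)$ be the number of split links strictly before $h$. Define

$$D_h=\begin{cases}D(\mathcal C(O_h,\mathcal H_{j(h)}))&\text{if $h$ is plain},\\ D(\mathcal C(S_h,\mathcal H_{j(h)}))&\text{if $h$ is split}.\end{cases}$$

For plain $h$ put

$$z_{h+1}=O_h(I-\Pi_{D_h})u_h,\qquad g_h=\|\Pi_{D_h}u_h\|=\|u_{h+1}-z_{h+1}\|. \tag{9}$$

Informally, $z_{h+1}$ is the part of $u_{h+1}$ that is still unknown at time $t_{j(h)}$.

If $t_k=\infty$, let $Y$ be the span of the level-$(3k+1)$ blocks of the outputs $w_\ell$, $\ell\in\mathcal B$. Otherwise let $Y=\{0\}$. In both cases $\dim Y\le q\le r$.

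**Lemma 3.** With probability at least $1-\zeta/2$, the following hold in every batch.

- (a) $\|\Pi_{D_h}z_h\|\le\gamma$ whenever $1\le h\le3k$ and link $h-1$ is plain.
- (b) $\|\Pi_{D_{h+1}}P_hS_h(I-\Pi_{D_h})z_h\|\le\gamma$ for every split link $h$.
- (c) $\|\Pi_Yz_{3k+1}\|\le\gamma$.

*Proof.* There are at most $4mk$ inequalities, so it suffices to show that (8) applies to each.

For (a), take $U=O_{h-1}$ and $\mathcal H=\mathcal H_{j(h)}=\mathcal H_{j(h-1)}$. The vector $(I-\Pi_{D_{h-1}})u_{h-1}$ is determined without $U$. By locality so is $D_h$, because link $h$ belongs to the other side.

For (b), let $h=h_j$, $U=S_h$ and $\mathcal H=\mathcal H_j^-$. A worker handles one job at a time. So the replies of $s_j$ on this batch that appear in $\mathcal H_j^-$ are exactly those in $\mathcal H_{j-1}$. By locality, $D(\mathcal C(S_h,\mathcal H_j^-))=D_h$. The subspaces $D_{h-1}$ and $D_{h+1}$ depend only on the opposite side's matrices and on its jobs and replies in $\mathcal H_j$. All of those jobs and replies appear in $\mathcal H_j^-$. Thus the probe $\Pi_{D_{h+1}}P_h$ and the vector $(I-\Pi_{D_h})z_h$ are determined without $U$.

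For (c), take $U=O_{3k}$ and $\mathcal H=\mathcal H_k$. This list and the coordinator's randomness determine whether $t_k=\infty$. In that case they also determine the final messages. The features of $\mathcal B$ do not involve $U$, so $Y$ is determined without $U$. ∎

#### C.5 What Privacy Forbids

The next lemma is the only place where privacy is used.

**Lemma 4.** With probability at least $1-2\delta-\zeta/2$, every split link $h$ of every batch satisfies

$$\|\Pi_{D_{h+1}}O_hS_hz_h\|\le\gamma .$$

*Proof.* Fix a side $b$ that owns a split link, and let $\mathcal A$ be the opposite side. Define a *reference input* by keeping the features of $\mathcal A$ and dividing the entire pooled matrix of side $b$ in the proportions $\lambda_\ell$. Again take $X_\ell=K_\ell^{1/2}$.

This input satisfies Assumption 1 and has the same $K$ and $y$ as the hard input. It is a function of $\Omega$, which we define as the collection of all the matrices $O_h$ together with the basic matrices of $\mathcal A$, over all batches. The matrices $S_h$ of side $b$ are independent of $\Omega$.

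We construct a test on the view of $\mathcal A$. Let $h$ be a split link of side $b$, so that links $h\pm1$ are plain links of $\mathcal A$. For a prefix $\omega$ of the list of jobs addressed to $\mathcal A$, compute the replies from the features of $\mathcal A$. Form the resulting cells of $O_{h\pm1}$, and let $D_{h\pm1}[\omega]$ be their subspaces from Lemma 1. Put

$$z_h[\omega]=O_{h-1}(I-\Pi_{D_{h-1}[\omega]})u_{h-1}.$$

All of these objects are functions of $\omega$ and $\Omega$. The test *fires* if, for some batch, some split link $h$ of side $b$ and some prefixes $\omega,\omega'$,

$$\|\Pi_{D_{h+1}[\omega]}O_hS_hz_h[\omega']\|>\gamma. \tag{10}$$

By locality, the actual $D_{h+1}$ and $z_h$ arise from two such prefixes. On the hard input, any violation of the lemma on side $b$ therefore makes the test fire.

On the reference input, condition on $\Omega$ and the coordinator's randomness. This fixes the view, while each $S_h$ of side $b$ keeps its prior law. The left side of (10) is 1-Lipschitz in $S_h$ and has mean at most $\beta/4\le\gamma/2$. There are at most $C+1$ prefixes. By (6), the test fires with probability at most

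$$mk(C+1)^2e^{-c_0n\gamma^2/4}\le\zeta\,n^5e^{-c_0n^{1/3}/4}\le\zeta/4 .$$

Here we used $mk/\zeta\le\beta^{-2}\le n$, $C+1\le n^2$ and $n\gamma^2\ge n\beta^2\ge n^{1/3}$, together with $n\ge c_2$.

For each fixed value of all basic matrices, the test is a function of the view alone, and Definition 1 applies to the two inputs. Averaging over the basic matrices, the test fires on the hard input with probability at most $\delta+\zeta/4$. Summing over the two sides proves the lemma. ∎

#### C.6 Completion of the Proof

With probability at least $1-2\delta-\zeta$, the conclusions of Lemmas 3 and 4 both hold. Assume that they do. We bound $g_h$ along the plain links of each batch.

Since $\mathcal H_0$ is empty, $D_0=\{0\}$ and $g_0=0$.

If links $h-1$ and $h$ are both plain, then (9) and Lemma 3(a) give

$$g_h\le\|u_h-z_h\|+\|\Pi_{D_h}z_h\|\le g_{h-1}+\gamma .$$

Now let $h$ be split. From $S_h^2=-I$ we obtain

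$$\sin\theta\,O_h=P_hS_h-\cos\theta\,O_hS_h .$$

Apply both sides to $z_h$ and project onto $D_{h+1}$. This gives

$$\begin{aligned}
\sin\theta\,\|\Pi_{D_{h+1}}O_hz_h\|\le{}&\|\Pi_{D_h}z_h\|+\|\Pi_{D_{h+1}}P_hS_h(I-\Pi_{D_h})z_h\|\\
&+\|\Pi_{D_{h+1}}O_hS_hz_h\|.
\end{aligned}$$

The three terms are at most $\gamma$ each, by Lemma 3(a), Lemma 3(b) and Lemma 4. Since $u_{h+1}=O_hu_h$,

$$g_{h+1}\le\|u_h-z_h\|+\|\Pi_{D_{h+1}}O_hz_h\|\le g_{h-1}+\frac{3\gamma}{\sin\theta}.$$

There are $2k$ plain links among $1,\dots,3k$. Hence $g_{3k}\le6k\gamma/\sin\theta=1/4$, and Lemma 3(c) gives

$$\|\Pi_Yu_{3k+1}\|\le g_{3k}+\gamma\le\tfrac12 .$$

In a batch that does not complete the relay, the level-$(3k+1)$ outputs of $\mathcal B$ lie in $Y$. By Lemma 2, that batch contributes at least

$$\sum_{\ell\in\mathcal B}\frac{\lambda_\ell\rho^2}{m}\big(1-\|\Pi_Yu_{3k+1}\|^2\big)\ge\frac{3\rho^2}{4m}$$

to $\|w-w^*\|^2$. There are $\varphi m$ such batches, so (1) gives

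$$f(w)-f(w^*)\ge\frac38\varphi\rho^2\ge\frac{\varphi}{6\Lambda}e^{-30k/\sqrt\Lambda}.$$

The probability was taken over both the random input and the coordinator's randomness. By averaging, some fixed input attains the same bound. ∎
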